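# Forward-Backward Alternation in Convex Domains Cannot Be Replaced by a Structural Transformation of Horn Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** An abstract interpreter for Horn clauses can use the goal in two ways: it can alternate forward and backward analyses, or it can transform the clauses once and analyse the result forward. A transformation can emulate any fixed number of rounds. We ask whether one transformation can subsume all of them. The answer is negative for *structural* transformations, which neither inspect the constraints nor add new ones, such as query-answer transformation, unfolding and products. We give a three-variable affine loop whose input is bounded by a constant $n$. Interval alternation proves it safe for every $n$, but the output of any fixed sound structural transformation has a safe convex model for only finitely many $n$. On one-variable loops, the least total arity of a sound structural transformation that subsumes $k$ rounds is exactly $2k-1$.

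Two further results use loops with non-convex constraints over the reals. No transformation that is sound for arbitrary input relations and treats them as black boxes subsumes polyhedral alternation, even with ghost variables, added linear constraints and a fixed number of disjuncts. No sound polynomial-time transformation lets a template analysis subsume interval alternation, unless the polynomial hierarchy collapses. Conversely, we give a non-linear system that query-answer transformation proves and no convex alternation does.

## 1 Introduction

Constrained Horn clauses (CHCs) are now a standard interface between verification front ends and solvers [7]. Many solvers are abstract interpreters over a convex domain, such as intervals or polyhedra. One forward analysis in such a domain is often too weak, since it ignores the goal and describes each predicate by a single convex set. There are two established remedies.

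The first is to change the analysis. Following Patrick and Radhia Cousot [5, 6], one alternates forward and backward analyses and restricts each to the result of the previous one. A. Bakhirkin and D. Monniaux [2] developed a precise form of this alternation for Horn clauses.

The second is to keep the forward analyser and change its input. Query-answer transformation [14] is the best-known example. Others are unfolding, reversal, products with tree automata [15] and predicate pairing [8]. Transformations compose and work with any solver. They can also introduce predicates that relate several program states, which the alternation never does.

In the experiments of [2], the alternation is slightly ahead of query-answer transformation. That paper also observes that further transformation steps can emulate further rounds. This leaves a basic question. Does the advantage come from a weakness of one particular transformation, or does iteration achieve something that preprocessing cannot?

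We answer it by proving lower bounds against whole classes of transformations. The main result concerns *structural* transformations, whose output depends only on the shape of the clauses. They may introduce any number of predicates of any arity and copy the given constraints in any way. We show that each sound one fails on almost all members of a simple family of affine loops, although interval alternation proves the entire family (Theorem 1). This holds over the integers, the rationals and the reals, and for every convex analysis of the transformed system. We also find the exact structural cost of $k$ rounds on one-variable loops (Theorem 2). The obvious emulation turns out to be optimal.

We then consider stronger transformations, over the reals and on loops with non-convex constraints. Ghost variables, linear instrumentation and boundedly many disjuncts do not suffice if the transformation must be sound for arbitrary input relations (Theorem 3). Inspecting the constraints in polynomial time does not suffice for template domains, unless the polynomial hierarchy collapses (Theorem 4). On non-linear clauses the comparison also fails in the other direction, so the two techniques compared in [2] are incomparable (Proposition 5).

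## 2 Background

Variables range over $\mathbb K$, which is one of $\mathbb Z$, $\mathbb Q$ and $\mathbb R$. Statements that do not name $\mathbb K$ hold for all three. Bold letters denote vectors.

**CHCs and Their Models.** A clause has the form $P\leftarrow\varphi,P_1,\dots,P_n$. Here $P$ and the $P_i$ are predicate applications, and $\varphi$ is a quantifier-free linear formula with integer coefficients. The 0-ary predicate $\mathfrak f$ is the goal. A *ground instance* of a clause gives values to its variables so that the constraint is true.

An interpretation $M$ is a set of ground atoms, and $M(q)$ is the set of argument tuples of $q$ in $M$. It is a *model* if it is closed under all ground instances, and it is *safe* if $\mathfrak f\notin M$. A *derivation* is a finite sequence of ground instances in which every body atom is the head of an earlier instance. A system is *unsafe* if it derives $\mathfrak f$, or equivalently, if it has no safe model.

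**Convex Models.** We call $M$ *$m$-convex* if each $M(q)$ is the set of $\mathbb K$-points of a union of $m$ convex subsets of real space. We say *convex* when $m=1$. The sets need not be closed or polyhedral, and $\mathbb R^0$ is a single point. A successful forward analysis in a convex domain yields a safe convex model, whatever its widening and iteration strategy.

**Alternation.** Let $\operatorname{post}(X)$ be the set of heads of ground instances whose body atoms lie in $X$. Let $\operatorname{pre}|_R(X)$ be the set of body atoms of ground instances whose head lies in $X$ and whose body atoms all lie in $R$. We identify domain elements with interpretations, and write $\operatorname{post}^\sharp(d)$ for the least domain element containing $\operatorname{post}(d)$.

A *$k$-round proof* is a sequence $b_0=\top,d_1,b_1,\dots,b_{k-1},d_k$ of domain elements such that $\mathfrak f\notin d_k$ and
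$$
\operatorname{post}^\sharp(d_i)\cap b_{i-1}\subseteq d_i\quad(1\le i\le k),\qquad
(\{\mathfrak f\}\cap d_i)\cup\operatorname{pre}|_{d_i}(b_i)\subseteq b_i\quad(1\le i<k).
\tag{1}
$$
This is the iteration sequence of [2]. It can be continued with $b_k=d_{k+1}=\bot$, so the system is safe by [2, Proposition 3]. We speak of *interval* and *polyhedral* proofs according to the domain. By monotonicity, if an interval proof exists, then taking the least solution at each step finds one.

### 2.1 Loops

Our lower bounds need only one loop. For relations $I,B\subseteq\mathbb K^\ell$ and $T\subseteq\mathbb K^\ell\times\mathbb K^\ell$, the *loop* $(I,T,B)$ with $\ell$ variables is the system
$$
\begin{aligned}
s(\mathbf x)&\leftarrow\mathit{true} & p(\mathbf x')&\leftarrow T(\mathbf x,\mathbf x'),\,p(\mathbf x)\\
p(\mathbf x)&\leftarrow I(\mathbf x),\,s(\mathbf x)\qquad & \mathfrak f&\leftarrow B(\mathbf x),\,p(\mathbf x).
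\end{aligned}
\tag{2}
$$
The predicate $s$ is the program entry and $p$ is the loop head. We build proofs for loops as follows.

**Proposition 1.** *Let $E_0=\mathbb K^\ell$, and let $D_1,E_1,\dots,E_{k-1},D_k$ be boxes (respectively, polyhedra). Suppose that $B\cap D_k=\varnothing$ and*
$$
I\cap E_{i-1}\subseteq D_i,\quad T(D_i)\subseteq D_i\quad(1\le i\le k),
$$
$$
B\cap D_i\subseteq E_i,\quad T^{-1}(E_i)\subseteq E_i\quad(1\le i<k).
$$
*Then the loop has a $k$-round interval (respectively, polyhedral) proof.*

*Proof.* Put $d_i(s)=E_{i-1}$, $d_i(p)=D_i$ and $b_i(s)=b_i(p)=E_i$. Include $\mathfrak f$ in every element except $d_k$. The forward condition of (1) holds for $s$ because $d_i(s)=b_{i-1}(s)$. It holds for $p$ by the first pair of inclusions, and for $\mathfrak f$ because $B\cap D_k=\varnothing$. The backward condition holds for $p$ by the second pair, and for $s$ because $b_i(s)=b_i(p)$. ∎

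### 2.2 Transformations

A general transformation of Horn clauses has to handle (2). For a lower bound, it is therefore enough to describe its output on (2).

A *black-box transformation* for loops with $\ell$ variables is a finite system $\Pi$ of CHCs, over $\mathfrak f$ and predicates of its own choice, whose bodies may also contain non-negated applications of $I$, $T$ and $B$. All arguments are variables, and they may be repeated. The ordinary constraint of a clause of $\Pi$ is its *side constraint*. Substituting the relations of a loop $\mathbb H$ gives the system $\Pi(\mathbb H)$. We use the following terms.

- $\Pi$ is *structural* if all its side constraints are $\mathit{true}$.
- $\Pi$ is *sound* if $\Pi(\mathbb H)$ is unsafe for every unsafe loop $\mathbb H$ given by finite relations over $\mathbb K$. We do not require it to preserve safety.
- $\Pi$ *proves* $\mathbb H$ if $\Pi(\mathbb H)$ has a safe convex model.
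- The *total arity* of $\Pi$ is the sum of the arities of its own predicates.

Query-answer transformation is structural for every order of the body atoms. So are unfolding, reversal, erasing arguments, the product with a fixed tree automaton, replacing a loop by its transition summary, and a fixed pairing of predicates. Their compositions are structural too. The two-phase analysis of [14] is covered by adding the original clauses, guarded by the answer predicates, to the query-answer system. A specialiser that computes new constraints from the given ones is not structural.

## 3 Structural Transformations and Alternation

**Example 1 – Halving and Tripling.** Consider the following program, where $n\in\mathbb N$ is a constant and the division is exact.

```
assume(-n <= z && z <= n);
x = z; y = z;
while (*) { x = x / 2; y = 3 * y; }
assert(x != z + 1 || y != z + 1);
```

It is the loop $\mathbb H_n$ with
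$$
I:\ x=y=z\ \land\ -n\le z\le n,\qquad
T:\ x=2x'\land y'=3y\land z'=z,\qquad
B:\ x=y=z+1.
$$
All three constraints are conjunctions. We write $\mathbb H_\infty$ for the loop without the bounds on $z$. These loops are safe, as the inductive invariant $(z\ge0\land x\le z)\lor(z\le0\land y\le z)$ shows.

**Theorem 1.** *For every $n\in\mathbb N$, the loop $\mathbb H_n$ has an $(n+1)$-round interval proof. Every sound structural transformation proves $\mathbb H_n$ for only finitely many $n$.*

*Proof (of the first statement).* Let $r_i=n+1-i$. In Proposition 1, take $k=n+1$ and
$$
D_i=\{x\le r_i,\ z\ge-r_i\},\qquad E_i=\{z\le r_i-1,\ y\ge 1-r_i\}.
$$
Halving preserves $x\le r_i$, since $r_i\ge0$. For $i\le n$, division by three preserves $y\ge1-r_i$, since $1-r_i\le0$. The equations $x=y=z+1$ give $B\cap D_i\subseteq E_i$. The equations $x=y=z$ give $I\cap E_i\subseteq D_{i+1}$, and the bounds on $z$ give $I\subseteq D_1$. Finally, $D_{n+1}=\{x\le0,\ z\ge0\}$ contains no point with $x=z+1$. ∎

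We prove the second statement in Sect. 3.2. It is sensitive to the constants in the program, as the next example shows.

**Example 2 – Meeting in the Middle.** The following sound structural transformation walks from both ends of an error trace at the same speed.
$$
\begin{aligned}
r(\mathbf u,\mathbf u)&\leftarrow\mathit{true} &
r(\mathbf u,\mathbf w)&\leftarrow T(\mathbf v,\mathbf w),\,r(\mathbf u,\mathbf v)\\
q(\mathbf u,\mathbf v)&\leftarrow I(\mathbf u),\,B(\mathbf v),\,r(\mathbf u,\mathbf v)\quad &
q(\mathbf u',\mathbf v')&\leftarrow T(\mathbf u,\mathbf u'),\,T(\mathbf v',\mathbf v),\,q(\mathbf u,\mathbf v)\\
\mathfrak f&\leftarrow q(\mathbf u,\mathbf u) &
\mathfrak f&\leftarrow T(\mathbf u,\mathbf v),\,q(\mathbf u,\mathbf v)
\end{aligned}
$$
Replace the factor 3 in Example 1 by 2. Then this transformation proves the program for all $n$. Indeed, write $\mathbf u=(x,y,z)$ and $\mathbf v=(X,Y,Z)$. Interpret $r$ by $z=Z$, and $q$ by $X-y\ge1\land Y-x\ge0$. Both differences are initially 1, and each step doubles the first and halves the second. The two goal clauses require $Y-x=-(X-y)$ and $Y-x=-2(X-y)$ respectively, so neither applies.

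Our proof must therefore use the fact that 2 and 3 are multiplicatively independent.

### 3.1 Derivations on a Path

We use soundness only on a single long error trace. The *path of length $N$* consists of $\ell(N+1)$ distinct symbols, called *cells*, arranged in vectors $\mathbf e_0,\dots,\mathbf e_N$. The cells of $\mathbf e_t$ have *position* $t$. The path has $N+2$ *links*:

- link $0$ is $I(\mathbf e_0)$;
- link $t$ is $T(\mathbf e_{t-1},\mathbf e_t)$, for $1\le t\le N$;
- link $N+1$ is $B(\mathbf e_N)$.

**Proposition 2.** *Let $\Pi$ be sound and structural. For every $N$, there is a derivation of $\mathfrak f$ from $\Pi$ in which all values are cells of the path of length $N$ and all applications of $I,T,B$ are links.*

*Proof.* Identify the cells with distinct integers, and let $I,T,B$ consist of the links. This loop is unsafe, so its transformation derives $\mathfrak f$. Replace every value that is not a cell by one fixed cell. The result is still a derivation, because there are no side constraints. ∎

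Take one instance in this derivation, and a map $\sigma$ from cells to integers. If $\sigma$ satisfies, in a loop $\mathbb H$, the links that occur in the instance, then applying $\sigma$ gives a ground instance of $\Pi(\mathbb H)$. When $\mathbb H$ is safe, no $\sigma$ satisfies all links. However, each instance uses only a few of them. We will choose different maps for different instances and use convexity to pass from one choice to the next.

### 3.2 Locality of Convex Sets

In this subsection, links are interpreted in $\mathbb H_\infty$. A *valuation* maps the cells to reals and gives all $z$-cells the same value. For $0\le\kappa\le N+1$ and $\zeta\in\mathbb R$, define the *broken run* $\sigma_{\kappa,\zeta}$ by
$$
\sigma_{\kappa,\zeta}(\mathbf e_t)=
\begin{cases}
\big(2^{-t}\zeta,\ 3^{t}\zeta,\ \zeta\big)&\text{if }t<\kappa,\\[2pt]
\big(2^{N-t}(\zeta+1),\ 3^{t-N}(\zeta+1),\ \zeta\big)&\text{if }t\ge\kappa.
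\end{cases}
\tag{3}
$$
It satisfies every link other than $\kappa$. We say that link $j$ is *$L$-near* a tuple of cells if $|j-t|\le L$ for the position $t$ of one of these cells.

The next proposition is the key step. A convex set that contains a whole line of broken runs cannot detect a violation of the program far from the cells that it observes.

**Proposition 3.** *For every convex $C\subseteq\mathbb R^h$ there is $L\ge1$ with the following property. Let $N$ and $\kappa$ be arbitrary, and let $\mathbf a$ be an $h$-tuple of cells such that $\sigma_{\kappa,\zeta}(\mathbf a)\in C$ for all $\zeta\in\mathbb R$. Then $\sigma(\mathbf a)\in C$ for every valuation $\sigma$ that satisfies the links $L$-near $\mathbf a$.*

The proof is in Appendix A.1 and uses the finiteness theorem for unit equations. The number $L$ does not depend on $N$, and every larger $L$ also works.

Call a family of convex real sets $C(q)$, one for each predicate, *stable* for a system if it is closed under all ground instances with integer values. For each of the three choices of $\mathbb K$, a safe convex model gives a stable family with $C(\mathfrak f)=\varnothing$.

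**Proposition 4.** *Let $\Pi$ be sound and structural. Every stable family for $\Pi(\mathbb H_\infty)$ has $C(\mathfrak f)\neq\varnothing$. In particular, $\Pi$ does not prove $\mathbb H_\infty$.*

*Proof.* Choose one $L$ that satisfies Proposition 3 for all the sets $C(q)$. Let $w$ bound the number of variables in a clause of $\Pi$. Choose $N$ with $N+2>w(2L+1)$, and take the derivation of Proposition 2. We show by induction along it that every derived atom $q(\mathbf a)$ has the following property:
$$
\text{there is }\kappa\text{ such that }\sigma_{\kappa,\zeta}(\mathbf a)\in C(q)\text{ for all }\zeta\in\mathbb R.
$$

Consider an instance with head $q(\mathbf a)$. It contains at most $w$ cells, so at most $w(2L+1)$ links are $L$-near them. Let $\kappa$ be any other link. Every $\sigma_{\kappa,\zeta}$ satisfies the near links, including those that occur in the instance. By the induction hypothesis and Proposition 3, it also maps the arguments of every body atom $q'(\mathbf a')$ into $C(q')$.

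The values in (3) are integers when $\zeta\equiv0\pmod{2^N}$ and $\zeta\equiv-1\pmod{3^N}$. By the Chinese remainder theorem, such $\zeta$ form a progression that is unbounded in both directions. For these $\zeta$, stability gives $\sigma_{\kappa,\zeta}(\mathbf a)\in C(q)$. This point is an affine function of $\zeta$, so convexity gives the same for all real $\zeta$.

This completes the induction. For the atom $\mathfrak f$, the property says that $C(\mathfrak f)\ne\varnothing$. ∎

*Proof (of the second statement of Theorem 1).* Stable families are closed under intersection. Let $C_n$ be the least one for $\Pi(\mathbb H_n)$. The relation $I$ grows with $n$ and occurs positively, so $C_n(q)\subseteq C_{n+1}(q)$. Hence the sets $\bigcup_n C_n(q)$ are convex.

These sets are stable for $\Pi(\mathbb H_\infty)$. Indeed, a ground instance has finitely many body atoms, and it is a ground instance of $\Pi(\mathbb H_n)$ for all large $n$. By Proposition 4, $C_n(\mathfrak f)\ne\varnothing$ for some $n$, and therefore for all larger $n$. For these $n$, the system $\Pi(\mathbb H_n)$ has no safe convex model. ∎

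Proposition 4 concerns one fixed program. It therefore also applies to a tool that examines $\mathbb H_\infty$ and then searches among all sound structural transformations.

### 3.3 The Cost of a Fixed Number of Rounds

For fixed $k$, the emulation described in [2, Sect. 3.2] can be written as one structural transformation $\Pi_k$. After unfolding $s$, it has forward predicates $u_1,\dots,u_k$ and backward predicates $v_1,\dots,v_{k-1}$:
$$
\begin{aligned}
u_i(\mathbf x)&\leftarrow I(\mathbf x),\,v_{i-1}(\mathbf x)\quad &
u_i(\mathbf x')&\leftarrow T(\mathbf x,\mathbf x'),\,u_i(\mathbf x),\,v_{i-1}(\mathbf x')\\
v_i(\mathbf x)&\leftarrow B(\mathbf x),\,u_i(\mathbf x) &
v_i(\mathbf x)&\leftarrow T(\mathbf x,\mathbf x'),\,v_i(\mathbf x'),\,u_i(\mathbf x)\\
\mathfrak f&\leftarrow B(\mathbf x),\,u_k(\mathbf x).
\end{aligned}
\tag{4}
$$
Applications of $v_0$ are omitted. One might hope to save arguments by unfolding, or by using one relational predicate for many rounds. Already for one variable, this is impossible.

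**Theorem 2.** *Let $k\ge1$. Among the sound structural transformations that prove every one-variable loop with a $k$-round interval proof, the least total arity is exactly $2k-1$. It is attained by $\Pi_k$.*

The proof is in Appendix A.2. The lower bound uses one loop with disjunctive constraints for each $k$. It puts no limit on the number or the length of the clauses.

### 3.4 The Converse Question

The experiments of [2] may suggest that enough rounds always match query-answer transformation. For non-linear clauses, they do not.

**Proposition 5.** *The system*
$$
f(x,y)\leftarrow y=2x\qquad f(x,z)\leftarrow f(x,y),\,f(y,z)\qquad \mathfrak f\leftarrow x=0\land y=1,\,f(x,y)
$$
*has no $k$-round proof in a convex domain, for any $k$. Its left-to-right query-answer transformation has a safe interval model.*

*Proof.* Suppose that $b_{i-1}=\top$. Then $d_i$ is a model, so $d_i(f)$ contains the points $(x,2x)$ and $(x,4x)$ for all integers $x$. Their convex hull is the plane, and so $d_i=\top$. Next, $b_i$ contains $\mathfrak f$, hence $f(0,1)$, and hence all atoms $f(0,y)$ and $f(y,1)$. Their convex hull is again the plane, so $b_i=\top$. By induction, every $d_i$ contains $\mathfrak f$.

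The transformed system consists of the fact $\mathfrak f^q$ and the clauses
$$
\begin{aligned}
f^q(0,1)&\leftarrow\mathfrak f^q & f^a(x,y)&\leftarrow y=2x,\,f^q(x,y)\\
f^q(x,y)&\leftarrow f^q(x,z) & f^a(x,z)&\leftarrow f^q(x,z),\,f^a(x,y),\,f^a(y,z)\\
f^q(y,z)&\leftarrow f^q(x,z),\,f^a(x,y)\quad & \mathfrak f^a&\leftarrow\mathfrak f^q,\,f^a(0,1).
\end{aligned}
$$
Interpret $f^q(x,y)$ by $x=0$, and $f^a(x,y)$ by $x=y=0$. Together with $\mathfrak f^q$, this is a model that omits the goal $\mathfrak f^a$. ∎

## 4 Beyond Structural Transformations

**Arithmetic and Disjunction.** A transformation that splits on the sign of $z$ proves Example 1. So does an analysis with two disjuncts. We now allow both, along with arbitrary ghost variables, linear updates and linear case splits.

**Theorem 3.** *Let $\mathbb K=\mathbb R$ and $m\ge1$, and let $\Pi$ be any sound black-box transformation for loops with two variables. There is a loop $\mathbb H$, given by finite relations on rational points, that has a polyhedral proof while $\Pi(\mathbb H)$ has no safe $m$-convex model.*

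The proof is in Appendix A.3. It applies soundness to a trace with irrational coordinates, chosen so that no side constraint in the resulting derivation notices a small perturbation. The theorem therefore does not cover transformations that are sound only for integer or rational programs.

**Inspecting the Constraints.** An unrestricted preprocessor could solve the system itself. Once it may read the constraints, we need a bound on its resources. A *template* is a finite set of integer linear forms for each predicate. A *template model* interprets each predicate either as empty or by upper bounds on some of its forms.

**Theorem 4.** *Let $\mathbb K=\mathbb R$. Suppose that a polynomial-time algorithm maps each one-variable loop $\mathbb H$, given by existential linear formulas, to a system $\tau(\mathbb H)$ and a template, so that:*

1. *if $\mathbb H$ is unsafe, then $\tau(\mathbb H)$ is unsafe;*
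2. *if $\mathbb H$ has an interval proof, then $\tau(\mathbb H)$ has a safe template model.*

*Then $\Sigma_2^p=\Pi_2^p$.*

*Proof.* The existence of a safe template model is expressed by an $\exists\forall$ sentence of linear real arithmetic of polynomial size. Truth of such sentences is in $\Sigma_2^p$ [17]. It thus suffices to reduce a $\Pi_2^p$-complete problem so that true instances have interval proofs and false instances are unsafe. We adapt the counting loop of T. M. Gawlitza and D. Monniaux [11].

Take a propositional sentence $\forall u\,\exists v\,\psi(u,v)$. Read the bit vectors $u$ and $v$ as integers in $[0,Q)$, where $Q$ is a power of two. Let
$$
I=\{2Qu\},\qquad T=\{(2Qu+v,\ 2Qu+v+1)\mid\neg\psi(u,v)\},\qquad B=\{2Qu+Q\},
$$
where $u$ and $v$ range over these integers. Quantifying over the bits gives existential formulas of polynomial size. If the sentence is false, the loop counts from some $2Qu$ to $2Qu+Q$, so it is unsafe.

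Otherwise, choose $v_u$ with $\psi(u,v_u)$ for each $u$. For $i=1,\dots,Q$ and $u=Q-i$, put
$$
D_i=(-\infty,\,2Qu+v_u],\qquad E_i=(-\infty,\,2Qu-1].
$$
Transitions increase an integer by one, and the endpoint of $D_i$ has no successor. Hence $T(D_i)\subseteq D_i$ and $T^{-1}(E_i)\subseteq E_i$. The elements of $I\cap E_{i-1}$ are at most $2Qu$, and those of $B\cap D_i$ are at most $2Qu-Q$. In particular, $B\cap D_Q=\varnothing$. Proposition 1 gives an interval proof. ∎

## 5 Related Work

Iterated forward and backward analysis goes back to the thesis of P. Cousot [5], and was applied to logic programs in [6]. We take its formulation for CHCs, the comparison with query-answer transformation, and the idea of the emulation (4) from [2]. B. Kafle and J. P. Gallagher [14, 15] developed the transformational approach with polyhedra. E. De Angelis et al. [7] survey the area.

The closest separation result is due to E. Frenkel, K. L. McMillan, O. Padon and S. Shoham [10]. They show that, for suitable classes of formulas, backward steps and prophecy each strictly increase the power of incremental safety proofs. They compare specific proof systems. Our lower bounds range over all transformations in a class, including those that add recursive predicates over many states. We are not aware of earlier bounds of this kind for forward-backward analysis.

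R. Giacobazzi, F. Logozzo and F. Ranzato [12] and R. Bruni et al. [3] study how the completeness of an abstraction depends on the program. Their negative results belong to computability theory and compare an analysis with the concrete semantics. T. M. Gawlitza and D. Monniaux [11] show that the existence of a safe template invariant is $\Sigma_2^p$-complete. Theorem 4 is a short application of their technique.

Proposition 2 is the canonical database argument of A. K. Chandra and P. M. Merlin [4]. The use of the fact that one rule sees only a bounded part of a long path is familiar from lower bounds for Datalog (see, e.g., [1]). What we add are the convexity arguments that carry a derivation from one such part to the next.

## 6 Conclusion and Future Work

In convex domains, no sound structural transformation subsumes the alternation, even on a single affine loop. On one-variable loops, each further round costs exactly two further arguments. Since query-answer transformation in turn proves non-linear systems that the alternation cannot, an analyser has reason to use both.

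Three questions remain. *First*, Theorem 3 leaves open transformations that add arithmetic and rely on integer variables. D. Monniaux [16] recently showed that linear counters can neutralise the spurious points of a convex hull, so the answer may differ there. *Second*, Theorem 3 uses non-convex constraints, and we do not know whether an analogue for polyhedral models holds on conjunctive loops. *Finally*, our proof of Theorem 1 gives no explicit bound, in terms of the size of a transformation, on the $n$ at which it starts to fail.

## A Proofs

### A.1 Proof of Proposition 3

We use the following special case of [9, Theorem 1.1].

> For non-zero reals $\alpha_1,\dots,\alpha_s$, the equation $\alpha_1\xi_1+\dots+\alpha_s\xi_s=1$ has only finitely many solutions in numbers of the form $2^i3^j$, with $i,j\in\mathbb Z$, for which no non-empty subsum of the left side vanishes.

The case $h=0$ is trivial. Suppose that the proposition fails for $C$. Then for every $L\ge1$ there are $N_L$, $\kappa_L$, a tuple $\mathbf a_L$ and a valuation $\sigma_L$ such that:

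- $\sigma_{\kappa_L,\zeta}(\mathbf a_L)\in C$ for all $\zeta$;
- $\sigma_L$ satisfies the links $L$-near $\mathbf a_L$;
- $\sigma_L(\mathbf a_L)\notin C$.

**Making the Counterexamples Uniform.** Every cell has a *letter*, which is $x$, $y$ or $z$. A cell at position $t$ is on the *left* if $t<\kappa_L$, and on the *right* otherwise. Its *depth* $\delta$ is $t$ on the left and $N_L-t$ on the right. By (3), the $i$-th coordinate of $\sigma_{\kappa_L,\zeta}(\mathbf a_L)$ is $\mu_i(L)\,(\zeta+\varepsilon_i)$, with the following values.

| cell | left $x$ | left $y$ | right $x$ | right $y$ | $z$ |
|---|---|---|---|---|---|
| $\mu_i(L)$ | $2^{-\delta}$ | $3^{\delta}$ | $2^{\delta}$ | $3^{-\delta}$ | $1$ |
| $\varepsilon_i$ | $0$ | $0$ | $1$ | $1$ | $0$ |

Every integer sequence has a subsequence that is constant or tends to infinity in absolute value. We can therefore restrict $L$ to an infinite set on which:

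- each index $i\le h$ has a fixed letter and a fixed side;
- each depth, and each difference of two depths, is constant or tends to infinity in absolute value.

Call an index *anchored* if its letter is $z$ or its depth is constant. Call two unanchored indices *equivalent* if they have the same letter, the same side and a constant difference of depths. Let $i_1,\dots,i_r$ represent the equivalence classes. Define an affine map $F:\mathbb R^{r+1}\to\mathbb R^h$ by
$$
F(u_0,\dots,u_r)_i=
\begin{cases}
\mu_i(L)\,(u_0+\varepsilon_i)&\text{if $i$ is anchored},\\[2pt]
\dfrac{\mu_i(L)}{\mu_{i_c}(L)}\,u_c&\text{if $i$ is equivalent to $i_c$}.
\end{cases}
$$
Its coefficients do not depend on $L$.

Put $w_0(L)=1$, and $w_c(L)=\mu_{i_c}(L)$ for $1\le c\le r$. For each $L$, the convex set $F^{-1}(C)$ contains the line
$$
\big\{\big(\zeta,\ w_1(L)(\zeta+\varepsilon_{i_1}),\ \dots,\ w_r(L)(\zeta+\varepsilon_{i_r})\big)\ \big|\ \zeta\in\mathbb R\big\},
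$$
whose direction is $\mathbf w(L)=(w_0(L),\dots,w_r(L))$.

**The Directions Span $\mathbb R^{r+1}$.** For $c\ne c'$, the ratio $w_c(L)/w_{c'}(L)$ has the form $2^i3^j$. One of its two exponents tends to infinity in absolute value, because up to sign it is:

- the depth of an unanchored index, if one of $c,c'$ is $0$ or the letters differ;
- a sum of two such depths, if the letters agree and the sides differ;
- a non-constant difference of depths, if both the letters and the sides agree.

Hence each ratio takes any given value for only finitely many $L$.

Suppose that $\sum_c\beta_cw_c(L)=0$ for all $L$, with real $\beta_c$ not all zero. For each $L$, choose a minimal non-empty $J\subseteq\{c\mid\beta_c\ne0\}$ over which the sum vanishes. Then $|J|\ge2$, and some $J$ is chosen for infinitely many $L$. Fix $c'\in J$. For these $L$,
$$
\sum_{c\in J\setminus\{c'\}}\frac{-\beta_c}{\beta_{c'}}\cdot\frac{w_c(L)}{w_{c'}(L)}=1,
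$$
and by minimality no subsum vanishes. By the quoted theorem, the ratios in this equation take finitely many values. So some ratio takes one value infinitely often, which is impossible. The directions therefore span $\mathbb R^{r+1}$.

Choose $r+1$ of the lines with independent directions. Averaging one point from each of them produces every point of $\mathbb R^{r+1}$. By convexity, $F^{-1}(C)=\mathbb R^{r+1}$. Thus $C$ contains the whole image of $F$.

**The Contradiction.** Take $L$ greater than all constant depths and greater than the absolute values of all constant differences. Let $u_0$ be the value that $\sigma_L$ gives to the $z$-cells, and let $u_c$ be coordinate $i_c$ of $\sigma_L(\mathbf a_L)$.

For an anchored $x$- or $y$-cell, all links between the cell and its own end of the path are $L$-near, including the end link. They force its value to be $\mu_i(L)(u_0+\varepsilon_i)$. For an index $i$ equivalent to $i_c$, all links between the two positions are $L$-near. They force its value to be $(\mu_i(L)/\mu_{i_c}(L))\,u_c$.

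Hence $\sigma_L(\mathbf a_L)=F(u_0,\dots,u_r)\in C$, contrary to the choice of $\sigma_L$. ∎

### A.2 Proof of Theorem 2

**Upper Bound.** For one variable, (4) has total arity $2k-1$. It is sound, because by induction on $i$ all states of an error trace belong to $u_i$ and $v_i$.

Take a $k$-round proof, and let $k'\le k$ be least with $\mathfrak f\notin d_{k'}$. By (1), $\mathfrak f\in b_i$ for all $i<k'$. The forward condition then gives $B\cap d_{k'}(p)=\varnothing$. Put $V_0=\mathbb K$, and interpret $u_i$ and $v_i$ by the intervals
$$
U_i=V_{i-1}\cap d_i(p)\quad(i\le k'),\qquad V_i=U_i\cap b_i(p)\quad(i<k').
$$
Interpret the remaining predicates as empty.

We first check that $I\cap V_{i-1}\subseteq d_i(s)$ for $i\le k'$. The clause for $s$ gives $b_{i-1}(s)\subseteq d_i(s)$, which settles $i=1$. Now let $x\in I\cap V_i$ with $i<k'$. Then $x\in d_i(s)$ by induction, and $x\in b_i(p)$. The backward condition gives $x\in b_i(s)\subseteq d_{i+1}(s)$.

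The clauses for $u_i$ with $i\le k'$ now follow from the forward condition of (1). Those for $v_i$ with $i<k'$ follow from the backward condition. Every other clause has an unsatisfiable body, because it uses an empty predicate or because $B\cap U_{k'}=\varnothing$. So we have a safe convex model.

**The Hard Loop.** For a subspace $S\subseteq\mathbb R^h$, write $S[r]=S\cap[-r,r]^h$. For two subspaces, the convex hull of $S[1]\cup W[1]$ is a neighbourhood of $0$ in $S+W$. There are finitely many subspaces spanned by $0/1$ vectors with $h\le2k$. Hence one integer $c\ge1$ satisfies, for all such $S,W$ and all $r>0$,
$$
(S+W)[r/c]\subseteq\operatorname{conv}\big(S[r]\cup W[r]\big).
\tag{5}
$$

Let $R_j=(2c)^{2k-j}$. For $0\le j\le2k-1$, *band $j$* is the set $\{x\mid R_{j+1}<|x|\le R_j\}$. It contains the integers $R_j$ and $\rho_j=R_j/c=2R_{j+1}$.

Let $I$ be the union of the odd bands, $B$ the union of the even bands, and $T$ the relation $|x'|=|x|$. This loop $\mathbb H$ has a $k$-round interval proof, by Proposition 1 with
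$$
D_i=[-R_{2i-1},R_{2i-1}],\qquad E_i=[-R_{2i},R_{2i}].
$$

**Lower Bound.** Let $\Pi$ be sound and structural, with total arity at most $2k-2$. Let $C$ be a stable family for $\Pi(\mathbb H)$. Choose $N$ so that $N+2$ exceeds the number of applications of $I,T,B$ in every clause. Take the derivation of Proposition 2.

For a tuple $\mathbf a$ of cells, let $W(\mathbf a)$ be the set of vectors $\sigma(\mathbf a)$, where $\sigma$ ranges over all maps from cells to reals. It is a subspace spanned by $0/1$ vectors. For a prefix of the derivation, let $S(q)$ be the sum of the spaces $W(\mathbf a)$ over its derived atoms $q(\mathbf a)$. Put $j=\sum_q\dim S(q)$, so that $j\le2k-2$. We show by induction on the prefix that
$$
S(q)[\rho_j]\subseteq C(q)\quad\text{for every predicate $q$ derived in the prefix}.
\tag{6}
$$

Let the next instance have head $q(\mathbf a)$, and let $\kappa$ be a link that does not occur in it. The numbers $\rho_j$ and $R_{j+1}$ lie in bands $j$ and $j+1$. So one of them, $r_I$, lies in $I$, and the other, $r_B$, lies in $B$.

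Consider all maps $\sigma$ with $|\sigma(\mathbf e_t)|=r_I$ for $t<\kappa$ and $|\sigma(\mathbf e_t)|=r_B$ for $t\ge\kappa$. They are integer-valued and satisfy every link other than $\kappa$. Their values are at most $\rho_j$ in absolute value, so by (6) they send the body atoms into $C$. Stability gives $\sigma(\mathbf a)\in C(q)$.

The signs at different positions are independent. The convex hull of these maps therefore contains $[-R_{j+1},R_{j+1}]^{N+1}$, and so
$$
W(\mathbf a)[R_{j+1}]\subseteq C(q).
$$
In particular $0\in C(q)$. Thus $S(q)[\rho_j]\subseteq C(q)$ also holds when $q$ is derived for the first time and the old $S(q)$ is $\{0\}$.

If $W(\mathbf a)\subseteq S(q)$, the spaces and $j$ do not change, and (6) is preserved. Otherwise $j$ grows by at least one. Then (5) with $r=R_{j+1}$ gives $(S(q)+W(\mathbf a))[\rho_{j+1}]\subseteq C(q)$. Since $\rho_j$ decreases with $j$, (6) is again preserved for all predicates.

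At the end of the derivation, (6) gives $C(\mathfrak f)\ne\varnothing$. So $\Pi$ does not prove $\mathbb H$. ∎

### A.3 Proof of Theorem 3

**The Loops.** Write $|\cdot|$ for the Euclidean norm. Let $X$ be the set of non-zero points of $\mathbb Q^2$ with rational norm. For $F\subseteq X$, define the loop $\mathbb G_F$ by
$$
I=\{\mathbf v\in F\mid|\mathbf v|\text{ is dyadic}\},\qquad B=F\setminus I,\qquad T=\{(\mathbf v,\mathbf v')\in F^2\mid|\mathbf v|=|\mathbf v'|\}.
$$

For finite $F$, this loop has a polyhedral proof. For $S\subseteq F$, let $K(S)$ be the convex hull of the points of $F$ whose norm is at most the largest norm in $S$. Put $K(\varnothing)=\varnothing$. Discs are convex, so $K(S)$ contains no other points of $F$. It is therefore closed under $T$ and $T^{-1}$.

Put $D_i=K(I\cap E_{i-1})$ and $E_i=K(B\cap D_i)$. Points of $I$ and $B$ never have equal norms, so the largest norm strictly decreases along $D_1,E_1,D_2,\dots$ while these sets are non-empty. As $F$ is finite, eventually $B\cap D_k=\varnothing$, and Proposition 1 applies.

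We show next that $\Pi(\mathbb G_X)$ has no safe $m$-convex model, and then pass to a finite $F$.

**A Derivation That Can Be Perturbed.** Choose $N$ so that $N+2$ exceeds the number of applications of $I,T,B$ in every clause of $\Pi$. Choose $\mathbf c_0,\dots,\mathbf c_N$ on the unit circle so that $1$ and their $2N+2$ coordinates are linearly independent over $\mathbb Q$. This can be done one point at a time. Each new point must avoid countably many lines, and a line meets the circle at most twice.

The loop with $I=\{\mathbf c_0\}$, $T=\{(\mathbf c_{t-1},\mathbf c_t)\mid1\le t\le N\}$ and $B=\{\mathbf c_N\}$ is unsafe. By soundness, its transformation has a derivation $\gamma_1,\dots,\gamma_J$ that ends in $\mathfrak f$. Let $V$ be the $\mathbb Q$-span of $1$, the coordinates of the $\mathbf c_t$, and all values in this derivation. Extend $1$ and the coordinates to a basis of $V$.

For $\mathbf y=(\mathbf y_0,\dots,\mathbf y_N)\in(\mathbb R^2)^{N+1}$, let $\lambda_{\mathbf y}:V\to\mathbb R$ be the $\mathbb Q$-linear map that sends the coordinates of each $\mathbf c_t$ to those of $\mathbf y_t$ and fixes the other basis elements. Let $\gamma_j(\mathbf y)$ be the result of applying $\lambda_{\mathbf y}$ to the values in $\gamma_j$. Then:

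- all values in $\gamma_j(\mathbf y)$ are affine functions of $\mathbf y$;
- each body atom of $\gamma_j(\mathbf y)$ is the head of an earlier $\gamma_i(\mathbf y)$;
- each application of $I,T,B$ is one of the links $I(\mathbf y_0)$, $T(\mathbf y_{t-1},\mathbf y_t)$ and $B(\mathbf y_N)$.

Moreover, $\lambda_{\mathbf y}$ commutes with affine forms that have integer coefficients. So a form in a side constraint that was zero stays zero. A form that was non-zero keeps its sign for $\mathbf y$ near $(\mathbf c_0,\dots,\mathbf c_N)$, by continuity. Hence there is $\epsilon>0$ such that all side constraints hold whenever $|\mathbf y_t-\mathbf c_t|<\epsilon$ for all $t$.

**Replaying the Derivation.** Let $M$ be an $m$-convex model of $\Pi(\mathbb G_X)$. Call open convex sets $U_0,\dots,U_N$ *aligned* if each $U_t$ lies in the open $\epsilon$-disc around $\mathbf c_t$, and some circle of positive radius around the origin meets all of them.

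We show by induction on $j$ that there are aligned sets such that the heads of $\gamma_1(\mathbf y),\dots,\gamma_j(\mathbf y)$ lie in $M$ for all $\mathbf y\in\prod_tU_t$. For $j=0$, take the $\epsilon$-discs.

For the step, we use the product Ramsey theorem [13] in this form: there is $G$ such that every $m$-colouring of $\{1,\dots,G\}^{N+1}$ is constant on a product of three-element sets.

Let the circle of radius $\rho$ meet all $U_t$. Rational points are dense in the unit circle. For each $t$, we can therefore choose distinct rational unit vectors $\mathbf u_{t,1},\dots,\mathbf u_{t,G}$ with $\rho\,\mathbf u_{t,g}\in U_t$.

For fixed $t$, any three of these vectors span a non-degenerate triangle. Its interior is connected, lies in the open unit disc, and approaches the unit circle. There are finitely many such triangles. So there is $\eta\in(0,1)$ such that each interior contains points of every norm in $(1-\eta,1)$.

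Put $\rho'=\rho(1-\eta/2)$. Choose a dyadic rational $r_I$ and a non-dyadic rational $r_B$ so close to $\rho$ that both values $r$ satisfy
$$
r\,\mathbf u_{t,g}\in U_t\ \text{ for all }t,g,\qquad\text{and}\qquad 1-\eta<\rho'/r<1.
$$
Let $\kappa$ be a link that does not occur in $\gamma_{j+1}$. Put $r_t=r_I$ for $t<\kappa$, and $r_t=r_B$ for $t\ge\kappa$.

For each $(g_0,\dots,g_N)$, the point $\mathbf y=(r_t\mathbf u_{t,g_t})_{t}$ lies in $\prod_tU_t$ and satisfies, in $\mathbb G_X$, every link other than $\kappa$. Thus $\gamma_{j+1}(\mathbf y)$ is a ground instance of $\Pi(\mathbb G_X)$. Its body atoms lie in $M$ by the induction hypothesis, so its head does too. Colour $(g_0,\dots,g_N)$ by one of the $m$ convex pieces that contains this head.

Take a monochromatic product $A_0\times\dots\times A_N$ with $|A_t|=3$. Let $\Delta_t$ be the triangle with vertices $r_t\mathbf u_{t,g}$ for $g\in A_t$. The head is an affine function of $\mathbf y$, and the convex hull of a product is the product of the convex hulls. Hence the head lies in the same piece for all $\mathbf y\in\prod_t\Delta_t$.

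Replace each $U_t$ by the interior of $\Delta_t$. The new set is contained in the old one by convexity, and it meets the circle of radius $\rho'$. This completes the induction. For $j=J$, we obtain $\mathfrak f\in M$.

**Passing to a Finite Loop.** For each predicate $q$, each $i\le m$ and each real argument tuple $\mathbf v$, introduce a propositional variable saying that $\mathbf v$ lies in the $i$-th piece of $M(q)$. The safe $m$-convex models of $\Pi(\mathbb G_X)$ are then described by a set of finite propositional formulas:

- one for each piece, each pair of points and each point between them;
- one for each ground instance;
- one that excludes $\mathfrak f$.

We have shown that this set is unsatisfiable. By propositional compactness, so is a finite subset. Let $F$ consist of the finitely many points to which $I$, $T$ and $B$ are applied in the ground instances of that subset. These are also ground instances of $\Pi(\mathbb G_F)$. Hence $\Pi(\mathbb G_F)$ has no safe $m$-convex model, while $\mathbb G_F$ has a polyhedral proof. ∎
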